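\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Xad}{X_{\mathrm{ad}}}
\newcommand{\Eop}{\mathcal{E}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of C-Stationarity in Inverse Optimal Control\\
with Convex Features and Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
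We give an elementary proof of the stationarity theorem of Yu and Wang for inverse
optimal control with box constraints: limits of Scholtes-relaxed minimizers with
uniformly bounded multipliers are C-stationary. The relaxed KKT system implies three
pointwise relations that are linear in the multipliers. These relations survive weak
limits, and the sign conditions can be read off from them. The argument uses no result
from the theory of complementarity constraints and no compact operator. Under the same
hypotheses it yields strong stationarity. We also show that the multiplier bound can be
dropped for C-stationarity when the features have compact Hessians, and that the
decoupled scalar problem has at most one threshold contact.
\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec:intro}

\subsection{Motivation}
Inverse optimal control reconstructs a cost functional from trajectories that are
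believed to minimize it. If the cost is a weighted sum of known convex features, the
unknown is a finite vector of weights and the reconstruction is a bilevel program.
Bounds on the control make the lower-level response nonsmooth. Optimality conditions
for the weights are therefore those of a mathematical program with complementarity
constraints (MPCC) in $L^2$.

Yu and Wang \cite{YW} study this model for linear ordinary differential equations.
Their main stationarity result \cite[Theorem~10]{YW} asserts that limits of the Scholtes
relaxation are C-stationary if the relaxed multipliers stay bounded. The difficulty is a
sign condition $\xi w\ge0$ on two multipliers that converge only weakly. This condition
is not weakly closed: pairs $(\xi_k,w_k)$ oscillating between $(2,0)$ and $(0,-2)$ can
converge weakly to $(1,-1)$. Our proof never takes the limit of the product $\xi_kw_k$.
It bounds each factor separately by an expression that does pass to the limit.

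\subsection{Related work and positioning}

\paragraph{Relaxation of finite-dimensional MPCCs.}
The stationarity notions go back to Scheel and Scholtes \cite{SS}. The relaxation, and
the regrouping of multipliers used in \eqref{eq:K1}, are due to Scholtes \cite{Sch};
see also \cite{HKS,RW}. In finite dimensions, strong stationarity is known to be
equivalent to the KKT conditions of the MPCC regarded as a nonlinear program
\cite{FLRS}. Bounded multipliers of the relaxed constraints should therefore produce
strongly stationary limits. This classical principle is the idea behind our proof.

\paragraph{Complementarity and bilevel problems in function space.}
Hinterm\"uller and Kopacka \cite{HK} use a relaxation of this type for the obstacle
problem. The closest predecessor of the model in \cite{YW} is that of Mehlitz and
Wachsmuth \cite[Section~4]{MW20}, which builds on \cite{DHMW}. They derive C-stationarity
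of local minimizers from a relaxed value-function problem. They need no hypothesis on
multipliers, but they assume that the control operator is compact, and the operator
$\Gop$ below is not compact unless it vanishes. Harder and Wachsmuth \cite{HW} prove
M-stationarity for a different inverse control problem by combining families of
multipliers.

\paragraph{Contribution relative to the literature.}
The proof in \cite{YW} refers the conditions on the inactive and biactive sets to the
finite-dimensional convergence theory \cite{Sch,HKS}, to limiting normal cones in
Lebesgue spaces \cite{MW18}, and to an extraction argument with Mazur's lemma. We
replace all of this by a direct computation and the fact that a strongly convergent
sequence can be paired with a weakly convergent one. No result of \cite{YW} or of the
other cited papers is used.

\subsection{Contributions}
\begin{enumerate}[label=\textup{(C\arabic*)}]
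\item \textbf{MPCC stationarity.} Theorem~\ref{thm:main} proves \cite[Theorem~10]{YW}
under its original hypotheses and strengthens the conclusion to strong stationarity.
\item \textbf{Role of the multiplier bound.} Proposition~\ref{prop:nobound} shows that
all multipliers except those of the two relaxed inequalities are bounded automatically.
For features with compact Hessians, C-stationarity needs no assumed bound.
\item \textbf{Scalar strict complementarity.} Theorem~\ref{thm:scalar} improves the
finitely many threshold contacts of \cite[Theorem~11]{YW} to at most one, with a shorter
proof.
\end{enumerate}
Section~\ref{sec:mpcc} contains the whole proof of (C1). Section~\ref{sec:compl} treats
(C2) and (C3), on which that proof does not depend. The appendix shows that the assumed
mode of convergence is immaterial.

\subsection{Functional setting}
Fix $T>0$ and put
\[
 Y:=H^1(0,T;\R^d),\qquad U:=L^2(0,T;\R^m),\qquad W:=L^2(0,T;\R^d)\times\R^d .
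\]
We identify $U$ with its dual and with $L^2(\Omega)$, where
$\Omega:=(0,T)\times\{1,\dots,m\}$. Products and inequalities are thus componentwise,
and all pointwise statements hold almost everywhere. Given $u_a\le u_b$ in
$L^\infty(\Omega)$, let
\[
 \Uad:=\{u\in U:\ u_a\le u\le u_b\},\qquad D:=\norm{u_b-u_a}_{L^\infty}.
\]
For $u\in\Uad$ we write $a:=u-u_a$ and $b:=u_b-u$, so that $0\le a,b\le D$. The
functions $a_k,b_k$ and $\bar a,\bar b$ belong to $u_k$ and $\bar u$ in the same way.

The state equation $\dot y=Ay+Bu$, $y(0)=y_0$, with constant matrices $A$ and $B$, is
written as $\Eop y-\Gop u=e_0$, where
\[
 \Eop y:=(\dot y-Ay,\,y(0)),\qquad \Gop u:=(Bu,0),\qquad e_0:=(0,y_0).
\]
By variation of constants, $\Eop:Y\to W$ is an isomorphism. We set $S:=\Eop^{-1}\Gop$.

\subsection{Standing assumptions}

\begin{assumption}[Lower level]\label{ass:lower}
The set $\Xad\subset\R^n_+$ is nonempty, convex and compact, and $\sigma>0$. The map
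$j:Y\to\R^n$ is twice continuously Fr\'echet differentiable and has convex components.
\end{assumption}

\begin{assumption}[Upper level]\label{ass:upper}
The objective is
\[
 F(x,y,u)=\tfrac12\norm{y-y^{\mathrm{obs}}}_{L^2}^2
 +\tfrac\beta2\norm{u-u^{\mathrm{obs}}}_U^2+R(x),
\]
where $\beta\ge0$ and $R$ is $C^1$ near $\Xad$.
\end{assumption}

Let $\Psi(x)$ be the set of minimizers of $x\cdot j(y)+\frac\sigma2\norm{u}_U^2$ subject
to $\Eop y-\Gop u=e_0$ and $u\in\Uad$. The inverse problem is
\begin{equation}\tag{IOC}\label{eq:IOC}
 \min\{F(x,y,u):\ x\in\Xad,\ (y,u)\in\Psi(x)\}.
\end{equation}
The further hypotheses of \cite{YW}, that $j\ge0$ and that $j'$ is bounded on the
admissible states, are not needed here.

\section{KKT Reformulation and MPCC Stationarity}
\label{sec:mpcc}

\subsection{Lower-level optimality system}
For $u\in\Uad$ and $\nu\in U$, the normal cone of convex analysis is described by
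\begin{equation}\label{eq:N}
 \nu\in N_{\Uad}(u)\quad\Longleftrightarrow\quad b\nu\le0\le a\nu .
\end{equation}
For one direction, test with $u+1_Eb$ and $u-1_Ea$ for measurable $E\subset\Omega$. For
the other, note that $\nu(v-u)\le\max\{b\nu,-a\nu\}$ for all $v\in\Uad$.

Consider the equations
\begin{equation}\label{eq:LL}
 \Eop y-\Gop u=e_0,\qquad \Eop^*p+j'(y)^*x=0,\qquad \sigma u-\Gop^*p+\lambda=0 .
\end{equation}
Given $x$ and $u$, they determine $y\in Y$, $p\in W^*$ and $\lambda=-\nabla\Phi_x(u)$,
where $\Phi_x(u):=x\cdot j(\Eop^{-1}e_0+Su)+\frac\sigma2\norm{u}_U^2$. Since $\Phi_x$ is
convex, $(y,u)\in\Psi(x)$ holds exactly when $u\in\Uad$ and \eqref{eq:LL} holds with
$\lambda\in N_{\Uad}(u)$. In that case, and if $x\in\Xad$, we call $(x,y,u,p,\lambda)$
\emph{feasible}.

\subsection{Scholtes relaxation}
For $\eps>0$, the relaxed problem $(R_\eps)$ minimizes $F$ over $x\in\Xad$, $y\in Y$,
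$u\in\Uad$, $p\in W^*$ and $\lambda^a,\lambda^b\in U$, subject to \eqref{eq:LL} and
\begin{equation}\label{eq:relax}
 \lambda=\lambda^b-\lambda^a,\qquad \lambda^a,\lambda^b\ge0,\qquad
 a\lambda^a\le\eps,\qquad b\lambda^b\le\eps .
\end{equation}
Its KKT system is described in words in \cite{YW}; we write it out with the same names
for the multipliers. The Lagrangian is
\begin{multline*}
 F+\inner{\eta}{\Eop y-\Gop u-e_0}+\inner{\Eop^*p+j'(y)^*x}{\mu}
 +\inner{\sigma u-\Gop^*p+\lambda^b-\lambda^a}{w}\\
 +\inner{\rho^a}{a\lambda^a-\eps}+\inner{\rho^b}{b\lambda^b-\eps}.
\end{multline*}
Let $z$ and $\nu$ be the multipliers of $x\in\Xad$ and $u\in\Uad$. Stationarity in
$x,y,u,p$ gives
\begin{equation}\label{eq:adj}
\begin{aligned}
 &F_x+z+j'(y)\mu=0,\quad z\in N_{\Xad}(x), &\qquad
 &F_y+\Eop^*\eta+j''(y)[\mu]x=0,\\
 &F_u+\sigma w-\Gop^*\eta+\xi=0, &
 &\Eop\mu-\Gop w=0,
\end{aligned}
\end{equation}
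where $j''(y)[\mu]x:=\sum_\ell x_\ell\,j_\ell''(y)[\mu,\cdot\,]$ and
\begin{equation}\label{eq:K1}
 \xi=\nu+\rho^a\lambda^a-\rho^b\lambda^b,\qquad b\nu\le0\le a\nu .
\end{equation}
Stationarity in $\lambda^a\ge0$ and $\lambda^b\ge0$ gives
\begin{equation}\label{eq:K2}
 -\rho^bb\le w\le\rho^aa,\qquad \lambda^a(\rho^aa-w)=0,\qquad \lambda^b(\rho^bb+w)=0,
\end{equation}
and complementary slackness reads
\begin{equation}\label{eq:K3}
 \rho^a,\rho^b\ge0,\qquad \rho^a(a\lambda^a-\eps)=0,\qquad \rho^b(b\lambda^b-\eps)=0 .
\end{equation}
A \emph{KKT point} of $(R_\eps)$ is a point satisfying its constraints and
\eqref{eq:adj}--\eqref{eq:K3}, with multipliers $z\in\R^n$, $\eta\in W^*$, $\mu\in Y$
and $w,\xi,\rho^a,\rho^b\in U$.

\subsection{C-stationarity}
At a feasible point $(\bar x,\bar y,\bar u,\bar p,\bar\lambda)$, the inactive and
biactive sets are
\[
 I^0:=\{\bar a>0,\ \bar b>0\},\qquad \mathcal B:=\{\bar a\bar b=0,\ \bar\lambda=0\}.
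\]

\begin{definition}[Stationarity]\label{def:stat}
The point is \emph{C-stationary} if \eqref{eq:adj} holds at $(\bar x,\bar y,\bar u)$
with multipliers
$(\bar z,\bar\eta,\bar\mu,\bar w,\bar\xi)\in\R^n\times W^*\times Y\times U\times U$ such
that
\begin{equation}\label{eq:C}
 \bar\xi=0\ \text{on }I^0,\qquad \bar w=0\ \text{on }\{\bar\lambda\ne0\},\qquad
 \bar\xi\bar w\ge0\ \text{on }\mathcal B .
\end{equation}
It is \emph{strongly stationary} if these multipliers can be chosen so that, in addition,
\begin{equation}\label{eq:S}
 \bar w\le0\ \text{on }\{\bar a=0\},\qquad \bar w\ge0\ \text{on }\{\bar b=0\},\qquad
 \bar b\bar\xi\le0\le\bar a\bar\xi\ \text{on }\mathcal B .
\end{equation}
\end{definition}

The first notion is \cite[Definition~1]{YW}. The next hypothesis is
\cite[Assumption~5]{YW}, except that we do not require the relaxed points to be local
minimizers.

\begin{assumption}[Relaxed KKT points]\label{ass:seq}
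Let $\eps_k\downarrow0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are KKT points of $(R_{\eps_k})$ for which $(x_k,y_k,u_k,p_k,\lambda_k)$
converges in norm to a feasible point $(\bar x,\bar y,\bar u,\bar p,\bar\lambda)$.
\item Their multipliers $z_k,\eta_k,\mu_k,w_k,\xi_k,\rho^a_k,\rho^b_k$ are bounded in the
spaces listed after \eqref{eq:K3}.
\end{enumerate}
\end{assumption}

\begin{theorem}[Stationarity of relaxation limits]\label{thm:main}
Under Assumptions~\ref{ass:lower}--\ref{ass:seq}, the limit point is C-stationary, and
even strongly stationary.
\end{theorem}

\begin{proof}
\emph{Step 1: three pointwise relations.} At a KKT point of $(R_\eps)$, put
$r:=\rho^a+\rho^b$. We claim that
\begin{equation}\label{eq:key}
 -rb\le w\le ra,\qquad \lambda w=-\eps r,\qquad
 \max\{b\xi,-a\xi\}\le r\,(\eps+D|\lambda|).
\end{equation}
The first relation is immediate from \eqref{eq:K2}. The second follows from
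\eqref{eq:K2} and \eqref{eq:K3}, since
$\lambda^bw-\lambda^aw=-\rho^bb\lambda^b-\rho^aa\lambda^a=-\eps r$. For the third,
multiply \eqref{eq:K1} by $b$ and by $-a$, discard the nonpositive terms, and use
\eqref{eq:relax}:
\begin{align*}
 b\xi&\le\rho^a\,b\lambda^a=\rho^a(b\lambda^b-b\lambda)\le r(\eps+D|\lambda|),\\
 -a\xi&\le\rho^b\,a\lambda^b=\rho^b(a\lambda^a+a\lambda)\le r(\eps+D|\lambda|).
\end{align*}

\emph{Step 2: weak limits.} Along a subsequence, $(z_k,\eta_k,\mu_k,w_k,\xi_k,r_k)$
converges weakly to some $(\bar z,\bar\eta,\bar\mu,\bar w,\bar\xi,\bar r)$. The equations
in \eqref{eq:adj} are affine in the multipliers, and their coefficients converge in norm
because $F'$, $j'$ and $j''$ are continuous. Hence they hold in the limit. So does the
condition $z_k\cdot(x-x_k)\le0$ for $x\in\Xad$, which gives $\bar z\in N_{\Xad}(\bar x)$.

If $f_k\to f$ and $g_k\rightharpoonup g$ in $L^2(\Omega)$, then
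\begin{equation}\label{eq:prod}
 \int_Ef_kg_k\to\int_Efg\qquad\text{for every measurable }E\subset\Omega,
\end{equation}
because $1_Ef_k\to1_Ef$. Every term in \eqref{eq:key} is a product of this kind, with
weakly convergent factor $w_k$, $\xi_k$ or $r_k$. Integrate each of the inequalities and
the equation in \eqref{eq:key} over $E$ and let $k\to\infty$. As $E$ is arbitrary, we
obtain
\begin{equation}\label{eq:keylim}
 -\bar r\bar b\le\bar w\le\bar r\bar a,\qquad \bar\lambda\bar w=0,\qquad
 \max\{\bar b\bar\xi,-\bar a\bar\xi\}\le D\bar r|\bar\lambda| .
\end{equation}

\emph{Step 3: sign conditions.} The second relation in \eqref{eq:keylim} says that
$\bar w=0$ on $\{\bar\lambda\ne0\}$. The third gives
$\bar b\bar\xi\le0\le\bar a\bar\xi$ on $\{\bar\lambda=0\}$. This set contains $I^0$ by
\eqref{eq:N}, so $\bar\xi=0$ on $I^0$. It also contains $\mathcal B$, where the first
relation now yields
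\[
 \bar\xi>0\ \Rightarrow\ \bar b=0\ \Rightarrow\ \bar w\ge0,\qquad\qquad
 \bar\xi<0\ \Rightarrow\ \bar a=0\ \Rightarrow\ \bar w\le0 .
\]
This proves \eqref{eq:C}. The conditions \eqref{eq:S} are contained in the first and
third relations of \eqref{eq:keylim}.
\end{proof}

\begin{remark}[Scope]
Theorem~10 of \cite{YW} is the case in which the relaxed points and their limit are
local minimizers. As in that theorem, the existence of the relaxed KKT points is assumed.
By Lemma~\ref{lem:conv}, norm convergence in Assumption~\ref{ass:seq}(a) already follows
from $x_k\to\bar x$, so the result also covers weakly convergent sequences.
\end{remark}

\begin{remark}[Strength of the hypothesis]
Yu and Wang point out that the Scholtes relaxation does not give strong stationarity in
general. Theorem~\ref{thm:main} shows that their bound on $\rho^a_k,\rho^b_k$ excludes
every limit at which strong stationarity fails. The bound is therefore restrictive, and
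we examine next what remains true without it.
\end{remark}

\section{Unbounded Multipliers and Scalar Strict Complementarity}
\label{sec:compl}

\subsection{Stationarity without the multiplier bound}
Using compactness to obtain strong convergence of an adjoint variable is a standard
device; compare \cite{DHMW,MW20}. Here it combines with a second set of pointwise
relations, which do not involve $\rho^a$ or $\rho^b$.

\begin{proposition}[Automatic bounds]\label{prop:nobound}
Let Assumptions~\ref{ass:lower}, \ref{ass:upper} and \ref{ass:seq}\textup{(a)} hold. Then
$(z_k,\eta_k,\mu_k,w_k,\xi_k)$ is bounded, and each of its weak accumulation points
satisfies \eqref{eq:adj} and the first two conditions in \eqref{eq:C}. If every
$j_\ell''(\bar y):Y\to Y^*$ is compact, or if $\mathcal B$ is a null set, the limit point
is C-stationary.
\end{proposition}

\begin{proof}
\emph{Step 1: pointwise relations.} Every KKT point of $(R_\eps)$ satisfies
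\begin{equation}\label{eq:key2}
 \xi w\ge0,\qquad \lambda^2|w|\le\eps|\xi|,\qquad \min\{a,b\}^2|\xi|\le\eps|w| .
\end{equation}
Where $\rho^a=\rho^b=0$, we have $w=0$ and $\xi=\nu$, and $\nu=0$ if $a,b>0$. Where
$\rho^a>0$, we have $a\lambda^a=\eps$, hence $w=\rho^aa>0$. Then \eqref{eq:K2} forces
$\lambda^b=0$, so $\lambda=-\eps/a$ and $\xi=\nu+\eps w/a^2$. Here $\nu\ge0$, with
equality if $b>0$, and \eqref{eq:key2} follows. The case $\rho^b>0$ is symmetric.

\emph{Step 2: bounds and weak limits.} In \eqref{eq:adj}, test the equation containing
$F_y$ with $\mu=Sw$ and the one containing $F_u$ with $w$, and add. The terms with $\eta$
cancel. Convexity of $x\cdot j$ and $\xi w\ge0$ then give
\[
 \sigma\norm{w}_U^2\le-\inner{F_y}{Sw}-\inner{F_u}{w}.
\]
Thus $w_k$ is bounded, and \eqref{eq:adj} bounds $\mu_k$, $\eta_k$, $\xi_k$ and $z_k$ in
turn. Along a weakly convergent subsequence, \eqref{eq:adj} passes to the limit as
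before. By \eqref{eq:key2}, both $\min\{1,\lambda_k^2\}w_k$ and
$\min\{a_k,b_k\}^2\xi_k$ tend to zero in $L^2$. By \eqref{eq:prod},
$\min\{1,\bar\lambda^2\}\bar w=0$ and $\min\{\bar a,\bar b\}^2\bar\xi=0$. These are the
first two conditions in \eqref{eq:C}. The third is void if $\mathcal B$ is null.

\emph{Step 3: compact Hessians.} In this case $j''(y_k)[\mu_k]x_k$ converges in norm. By
\eqref{eq:adj}, so do $\eta_k$ and $q_k:=\sigma w_k+\xi_k$. Since $\xi_kw_k\ge0$, we have
$\sigma\int_Ew_k^2\le\int_Eq_kw_k$ for every measurable $E$. Weak lower semicontinuity of
the left side and \eqref{eq:prod} give
$\sigma\bar w^2\le(\sigma\bar w+\bar\xi)\bar w$, that is, $\bar\xi\bar w\ge0$.
\end{proof}

The two-agent model of \cite[Section~2.3]{YW} has the features
\[
 j_1(y)=\tfrac12\int_0^T(y_1-y_2)^2\,dt,\qquad
 j_2(y)=\tfrac12\int_0^T(c_1y_1^2+c_2y_2^2)\,dt,\qquad c_1,c_2\ge0 .
\]
Their Hessians factor through the compact embedding $H^1\hookrightarrow L^2$. For this
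model, then, every limit of relaxed KKT points as in Assumption~\ref{ass:seq}(a) is
C-stationary, whether or not the agents are coupled.

\subsection{Strict complementarity in the decoupled scalar case}
Let $\alpha,\gamma\in\R$, $c\ge0$, and let $u_a<0<u_b$ be constants. Consider
\[
 \min_{u_a\le u\le u_b}\int_0^T\Bigl(cy^2+\frac\sigma2u^2\Bigr)dt
 \quad\text{subject to}\quad \dot y=\alpha y+\gamma u,\quad y(0)=y_0 .
\]
Define $\pi$ by $\dot\pi=-\alpha\pi-2cy$, $\pi(T)=0$. Integration by parts shows that the
reduced cost has gradient $\sigma u+\gamma\pi$. In terms of the switching function
$s:=-\gamma\pi/\sigma$, the optimal control and its multiplier are therefore
\[
 u=\proj_{[u_a,u_b]}(s),\qquad \lambda=\sigma(s-u).
\]
The biactive set is thus the threshold-contact set $\{s=u_a\}\cup\{s=u_b\}$.

\begin{theorem}[At most one threshold contact]\label{thm:scalar}
The set $\{t\in[0,T]:s(t)\in\{u_a,u_b\}\}$ has at most one element. In particular, strict
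complementarity holds almost everywhere.
\end{theorem}

\begin{proof}
As $s$ is continuous, so is $u$. Hence $y\in C^1$ and $s\in C^2$. Differentiating the
equation for $\pi$ gives $\ddot\pi=\alpha^2\pi-2c\gamma u$, so
\[
 \ddot s=\alpha^2s+\frac{2c\gamma^2}{\sigma}\proj_{[u_a,u_b]}(s).
\]
Since $u_a<0<u_b$, this implies $s\ddot s\ge0$, and $s^2$ is convex. With $s(T)=0$ we get
\[
 s(t')^2\le\frac{T-t'}{T-t}\,s(t)^2\qquad\text{for }0\le t<t'\le T .
\]
So $|s|$ decreases strictly until it reaches zero and then stays there. Consequently $s$
never changes sign and takes each nonzero value at most once.
\end{proof}

For $x_1=0$ the two-agent model splits into two such problems, with $c=x_2c_i/2$. If the
bounds are constants with $u_{a,i}<0<u_{b,i}$, each agent has at most one biactive time.

\appendix
\section{Convergence of Relaxed Points}

\begin{lemma}[Convergence of the weights suffices]\label{lem:conv}
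Let Assumption~\ref{ass:lower} hold, let $(\bar x,\bar y,\bar u,\bar p,\bar\lambda)$ be
feasible, and let $(x_k,y_k,u_k,p_k,\lambda^a_k,\lambda^b_k)$ satisfy the constraints of
$(R_{\eps_k})$. If $\eps_k\to0$ and $x_k\to\bar x$, then
$(y_k,u_k,p_k,\lambda_k)\to(\bar y,\bar u,\bar p,\bar\lambda)$ in norm.
\end{lemma}

\begin{proof}
By \eqref{eq:relax}, $\lambda_k(\bar u-u_k)\le\lambda^b_kb_k+\lambda^a_ka_k\le2\eps_k$
pointwise. Also $\inner{\bar\lambda}{u_k-\bar u}\le0$. Since $\Phi_{x_k}$ is
$\sigma$-strongly convex,
\begin{align*}
 \sigma\norm{u_k-\bar u}_U^2
 &\le\inner{\nabla\Phi_{x_k}(u_k)-\nabla\Phi_{x_k}(\bar u)}{u_k-\bar u}\\
 &=\inner{\bar\lambda-\lambda_k-S^*j'(\bar y)^*(x_k-\bar x)}{u_k-\bar u}\\
 &\le2mT\eps_k+\norm{j'(\bar y)S}\,|x_k-\bar x|\,\diam\Uad\ \longrightarrow\ 0 .
\end{align*}
By \eqref{eq:LL}, the remaining variables depend continuously on $(x,u)$.
\end{proof}

\end{document}
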